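# Voting and Comparison of Capitals in a Neutral Stochastic Environment: Collapse and Return of Collectivism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A society of $n$ participants, divided into egoists and one group, votes by simple majority on independent centered Gaussian proposals. The group supports those that raise its total capital. The initial capitals are equal, and there is no ruin. After each vote, an egoist poorer than the average group member joins the group with probability $a$, and a member poorer than the average egoist leaves it with probability $b$; here $a,b>0$ are fixed and $a+b\le1$. It is proved that $a/(a+b)$ is a critical value for the initial share $\gamma\in(0,1)$ of the group. With probability tending to one, a group above this value reaches size $n-n/\ln n$ in polylogarithmic time. A group below it shrinks to $n^{2/3}$ members, although membership gives the higher expected increment at every step, and first reaches size $n-n/\ln n$ after $n^{4/3}$ steps. Both orders are exact up to logarithmic factors.

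## 1. INTRODUCTION

A.V. Malishevskii observed that egoists can be led to poverty by a series of proposals, each approved by an overwhelming majority. Starting from this paradox, Borzenko, Lezina, Loginov, Tsodikova, and Chebotarev [1] asked whether self-interest alone can bring a society to vote for the common good. They showed that, under random proposals, the members of a cohesive group usually gain more than the egoists. An open group should therefore attract the egoists until its interests become those of the society. This scenario was later named the snowball of cooperation.

The subsequent analysis of the scenario rests on expected one-step increments. These were calculated in [2] and related to social welfare in [3]. Beneficial changes of membership and of the voting threshold were studied in [4] and, most fully, by Chebotarev and Ivanova [5]. In these works a transition is judged by its expected gain.

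Does the snowball roll if the participants see only capitals? This is what the transition rule of [1, Section 2.2] assumes: a participant compares his own capital with the mean capital of the other category. The rule was not analyzed in [1], which refers for a brief description of some regularities to [6]; we have not had access to that work. To our knowledge, no theorem on the resulting process is available.

The difficulty is that the transitions change the very means that cause them. A group that admits poor newcomers looks worse, though none of its members has lost anything. In statistics this is called the Will Rogers phenomenon [7]. We show that it overpowers the real advantage of collectivism for a long time, and we determine that time. The analysis covers the neutral Gaussian environment, simple majority, and comparison at a single step.

Imitation is known to be able to sustain inferior strategies when the revision protocol is biased [8]. The cause here is different: participants carry their accumulated capital from one category to the other. The balance between diffusion and a shared drift that gives our exponent $2/3$ is analogous to the one in Aldous's "Up the River" problem, solved by Tang and Tsai [9].

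## 2. MODEL OF SOCIAL DYNAMICS

### 2.1. Basic Model

At step $t=1,2,\dots$ the $n$ participants form two categories: the group $G_t$ and the egoists $E_t$, of sizes $g_t$ and $e_t$. The initial capitals are equal and are taken as zero. Ruin is disregarded.

The environment proposes independent normal increments $d_1(t),\dots,d_n(t)$ with mean $0$ and, without loss of generality, variance $1$. Egoist $i$ votes "for" if $d_i(t)>0$. All group members vote "for" if $\sum_{i\in G_t}d_i(t)>0$ (principle B of [1]). A proposal with more than $n/2$ votes is implemented.

Let $X_i(t)$ be the capital after vote $t$, let $\bar X(t)$ be its mean over the society, and put $x_i(t)=X_i(t)-\bar X(t)$. Denote by $m_G(t)$ and $m_E(t)$ the means of $x_i(t)$ over $G_t$ and $E_t$, and put
$$\Gamma_t=g_tm_G(t)=-e_tm_E(t).$$

### 2.2. Transitions between the Categories

After vote $t$, the following transitions occur simultaneously and independently:

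- an egoist with $x_i(t)<m_G(t)$ joins the group with probability $a$;
- a member with $x_i(t)<m_E(t)$ leaves it with probability $b$.

This is rule (i) of [1] with $s_1=s_2=1$. Transitions cease if a category becomes empty. We assume that $a,b>0$ are fixed, $a+b\le1$, and $g_1/n\to\gamma\in(0,1)$. Put
$$\theta=\frac a{a+b},\qquad T=\inf\{t:\ e_t\le n/\ln n\}.$$
Thus $T$ is the first time when the group comprises almost the whole society.

## 3. AN EXAMPLE AND THE MAIN RESULTS

Let $a=b=1/2$ and let $n$ be large. After the first accepted proposal and the ensuing transitions, the group holds one half of the poorer half of the society and still the share $\gamma$ of the richer half. For $\gamma=0.3$ the group grows, but its mean falls to about $-0.20$. For $\gamma=0.7$ it shrinks, but its mean rises to about $0.13$. Its real gain from the vote is only of order $n^{-1/2}$. The following theorems show that this first impression reinforces itself.

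**Theorem 1.** *In the model of Section 2, let $\gamma>\theta$. There is a constant $K$ such that $T\le(\ln n)^K$ with probability tending to $1$.*

**Theorem 2.** *In the model of Section 2, let $\gamma<\theta$. There is $K=K(a,b,\gamma)$ such that, with $\lambda=(\ln n)^K$, the following hold with probability tending to $1$:*

1. *$n/(\lambda\sqrt t)\le g_t\le\lambda n/\sqrt t$ for all $t\le n^{2/3}$, and $g_t\ge n^{2/3}/\lambda$ for all $t\le T$;*
2. *$g_t\le n/\ln n$ and $m_G(t)<m_E(t)$ for all $\lambda\le t\le n^{4/3}/\lambda$;*
3. *$n^{4/3}/\lambda\le T\le\lambda n^{4/3}$.*

**Note 1.** In both cases $g_t\ge n^{0.6}$ up to time $T$. The expected increment of a member of a bloc of size $k$ is the probability that the bloc is pivotal, divided by $\sqrt{2\pi k}$ [5, formula (15)]. Hence at each of these steps a member expects $(1-o(1))/\sqrt{2\pi g_t}$, while an egoist expects less than any power of $1/n$.

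Informally, the exponents arise as follows. A declining group retains the members who have always been richer than average, about $n/\sqrt t$ in number. Their gain per step, about $t^{1/4}n^{-1/2}$, overtakes the noise $\sqrt t$ at $t\approx n^{2/3}$. The remaining core of $n^{2/3}$ members then stays and grows rich, but poor newcomers hide its wealth. While the group is the poorer category, $\sum x_i^2$ cannot much exceed $nt$. The core alone contributes at least about $n^{2/3}(t/\sqrt n)^2$, so this situation must end by $t\approx n^{4/3}$.

## 4. ON RANDOM VARIABLES IN THE MODEL

### 4.1. Conventions and Standard Estimates

Put $L=\lceil\ln^2n\rceil$ and $t_0=L^{10}$. The positive constants $c,C$ depend only on $a,b,\gamma$ and may change from line to line. We take $n$ large and ignore the rounding of times. All assertions hold on one event of probability $1-o(1)$, simultaneously for all $t\le n^{3/2}$ before a category becomes empty. Union bounds over polynomially many indices are not mentioned.

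If $g_t\ge n^{0.6}$, the group is outvoted with probability at most $2e^{-g_t^2/2n}$ by Hoeffding's inequality. We therefore study the process in which the group decides alone. We shall show that there $g_t\ge n^{0.6}$ up to time $T$, so the two processes coincide up to $T$ with probability $1-o(1)$.

The acceptance indicator is now $A_t=\mathbf 1\{\zeta_t>0\}$, where $\zeta_t=g_t^{-1/2}\sum_{G_t}d_i(t)$. With independent fair coins $\varepsilon_t\in\{0,1\}$, put
$$Z_i(t)=d_i(t)-2\varepsilon_t\zeta_tg_t^{-1/2}\mathbf 1\{i\in G_t\},\qquad h_t=2\varepsilon_t(\zeta_t)_+g_t^{-1/2}.$$
(If the group disappears, use its last nonempty composition.) Passing from $d$ to $Z$ randomizes the sign of one Gaussian coordinate. Hence all $A_t$ and $Z_i(t)$ are independent, the $A_t$ being fair coins and the $Z_i(t)$ standard normal. Let
$$\tau_t=\sum_{s\le t}A_s,\quad H_t=\sum_{s\le t}h_s,\quad W_i(t)=\sum_{s\le t}A_sZ_i(s),\quad w_i=W_i-\bar W.$$
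Then
$$x_i(t)=w_i(t)+\sum_{s\le t}h_s\big(\mathbf 1\{i\in G_s\}-g_s/n\big).\tag{1}$$

We realize the transitions by *invitations*. After each vote, every participant independently receives an invitation from the group with probability $a$, from the egoists with probability $b$, and none otherwise. He accepts it if his capital is below the mean of the inviting category. For a category $M$, write $M'$ for the other one and $m,m'$ for their centered means. Let $a_M,b_M$ be the probabilities of invitations from $M$ and $M'$, and let $\theta_M=a_M/(a+b)$.

We use three standard estimates.

**(P1)** By Gaussian tail bounds, $d_i(t)$ and the one-step changes of $x_i$ and $w_i$ are at most $\ln n$ in magnitude. Also
$$|w_i(t)|\le\sqrt t\ln n,\quad |\bar W(t)|\le\sqrt{t/n}\,\ln n,\quad |\bar X(t)|\le\frac{\tau_t\ln n}{\sqrt n},\quad h_t\le\frac{\ln n}{\sqrt{g_t}}.$$
Thus $x_i$ moves by less than $L^2$ in $2L$ steps, and the range of the capitals is at most
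$$\rho_t=L\sqrt t+H_t.$$

**(P2)** By Chernoff's bound, at least a third of the proposals are accepted in every block of $L$ or more steps. In every such block each participant is invited by both categories. Moreover,
$$|M_{t+1}|\ge c\,\big|M_t\cup\{i:x_i(t)<m(t)\}\big|-L.$$

**(P3)** Over every time interval,
$$\sum h_s\ge c\sum g_s^{-1/2}-L,\qquad \sum h_sg_s/n\ge c\sum\sqrt{g_s}/n-L.$$
Indeed, $\chi_s=h_s\sqrt{g_s}$ is independent of the past and $\mathbb Ee^{-v\chi_s}\le e^{-cv}$ for $v\in[0,1]$. Markov's inequality applies to the corresponding exponential supermartingale.

We also need two facts about Brownian motion $B$. For $|\nu|\sqrt t\le1$, the first-passage formula gives
$$\mathbb P(y+B_s+\nu s>0\text{ for }s\le t)\asymp\min(1,y/\sqrt t).\tag{2}$$
For each $C$ there is $C'$ such that
$$\mathbb P(B_s\ge C\sqrt s\text{ for }1\le s\le t)\ge(2t)^{-C'}.\tag{3}$$
To see (3), suppose $B_u\ge2C\sqrt u$. With probability bounded below, $B$ stays above $C\sqrt{2u}$ on $[u,2u]$ and ends above $2C\sqrt{2u}$.

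### 4.2. Spread of the Capitals

Define
$$N_t(y)=\#\{i:x_i(t)<y\},\qquad D_t(y)=\sum_i(y-x_i(t))_+,\qquad V_t=\sum_ix_i(t)^2,$$
and let $P_t=\{i:x_i(s)\ge-L^2\text{ for }t_0\le s\le t\}$.

**Lemma 1.** *Let $t\ge t_0$.*

(a) *If $t\le n^{2/3}$, then $|P_t|\le L^{12}n/\sqrt t$.*

(b) *If $N=N_t(y)\ge L^3$, then $D_t(y)\ge N\sqrt{\min(N,t)}/L$. Also $D_t(0)\ge n\sqrt{\min(n,t)}/L^2$.*

(c) *If $t\ge\sqrt n$, then $V_t\le5nLt+4\sum_{s\le t}h_s(\Gamma_s)_+$.*

*Proof.* For a prescribed sequence of decisions, the capitals are independent Gaussian walks. In (a) and (b) we take a union bound over these sequences.

(a) By (P1), each $i\in P_t$ has $X_i(s)\ge-L^{11}-\tau_sn^{-1/2}\ln n$ for all $s\le t$. Prescribe decisions with $\tau_t\ge t/3$ and embed the walk in a Brownian motion. Its oscillations between integer times are at most $L$ except with probability $1/n$. By (2), the event has probability at most $CL^{11}/\sqrt t$.

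By Chernoff's bound, it occurs for more than $k=L^{12}n/\sqrt t$ participants with probability at most $2^{-k}$. There are at most $2^t$ sequences, and $k\ge L^{12}t$.

(b) Fix $k\in[L^3,n]$ and put $u=\lfloor\min(k,t)/\ln n\rfloor$. Condition on the capitals at time $t-u$ and prescribe the last $u$ decisions, with $v\ge u/3$ acceptances. Choose a level $y^*$ below which the expected number of final capitals is $k/2$.

The normal distribution function satisfies $\Phi(z-1/\sqrt{\ln n})\ge c\Phi(z)$ for $z\ge-2\sqrt{\ln n}$, and $\Phi(z)\le n^{-2}$ for smaller $z$. So the expected number below $y^*-\sqrt{v/\ln n}$ is at least $ck$. Except with probability $e^{-ck}$, fewer than $k$ capitals are below the first level and at least $ck$ are below the second. This probability absorbs the factor $2^u$.

Any level with $k$ capitals below it therefore exceeds $y^*$, and its deficit $D$ is at least $ck\sqrt{u/\ln n}$. This proves the first claim. The second follows from $2D_t(0)=\sum|x_i(t)|\ge D_t(y_0)$, where $y_0$ is a median.

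(c) Put $Y_s=A_s\sum_ix_i(s-1)Z_i(s)$. By (1) and (P1),
$$V_s-V_{s-1}\le2Y_s+2h_s\Gamma_s+2nL.$$
With $\eta=n^{-3/2}/2$, the process $\exp\sum_s(\eta Y_s-\eta^2V_{s-1}/2)$ is a supermartingale. It stays below $n$ with probability at least $1-1/n$. Hence $V^*=\max_{s\le t}V_s$ satisfies
$$V^*\le V^*/2+4n^{3/2}\ln n+2nLt+2\sum_{s\le t}h_s(\Gamma_s)_+.\qquad\square$$

### 4.3. One Round of Transitions

Let $\kappa=1-\min(a,b)$. For either category $M$, put
$$D^M_t(y)=\sum_{i\in M_t}(y-x_i(t))_+,\qquad F_t=\sum_{i\in M_{t+1}}(x_i(t)-m(t)),$$
$$S_t=\sum_{i\in M_t,\ x_i(t)\ge m'(t)}(x_i(t)-m(t)),\qquad J_t=L^2\Big(1+\frac{\rho_t}{\sqrt{|M_{t+1}|}}\Big).$$
By (P1),
$$m(t+1)\le m(t)+F_t/|M_{t+1}|+\ln n.\tag{4}$$

**Lemma 2.** *Let $t>L$.*

(a) *For $y\le\max_ix_i(t)$, with $N=N_t(y)$ and $D=D_t(y)$,*
$$D_t^M(y)\le\theta_MD+CN\sum_{j=1}^L\kappa^j\big(y-m'(t-j)\big)_++CL^2\big(N+\rho_t+\sqrt{\rho_tD}\big).$$

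(b) *If $|M_{t+1}|\ge L$, then*
$$m(t+1)-m(t)\le C\sum_{j=1}^L\kappa^j\big(m(t)-m'(t-j)\big)_++CJ_t.$$

(c) *If $m(t)\le m'(s)$ for $t-L\le s\le t$, then*
$$F_t\le S_t-cD_t(m(t))+CL^2N_t(m(t))+CL^4\rho_t.$$

*Proof.* (a) Let $t-\alpha_i$ be the step of the last invitation to $i$ among steps $t-L,\dots,t-1$. Let $\xi_i=1$ if it came from $M$, and $\xi_i=0$ otherwise. If $i\in M_t$ and $\xi_i=0$, the invitation was declined, so
$$y-x_i(t)\le\big(y-m'(t-\alpha_i)\big)_++L^2.$$

Put $z=\lfloor y-L^2\rfloor$, $v_i=z-x_i(t-L)$, and $I=\{i:v_i>0\}$. Since $0\le y-x_i(t)-v_i\le3L^2$, we have $|I|\le N$ and
$$D_t^M(y)\le\sum_Iv_i\xi_i+\sum_I\big(y-m'(t-\alpha_i)\big)_++CL^2N.$$

Given $x(t-L)$, the pairs $(\alpha_i,\xi_i)$ are independent, with $\mathbb P(\xi_i=1)\le\theta_M$ and $\mathbb P(\alpha_i=j)\le\kappa^{j-1}$. Apply the Hoeffding and Chernoff bounds for all integers $|z|\le n^2$; for smaller $z$ the set $I$ is empty. The first sum is at most $\theta_MD+L\sqrt{\rho_tD}$. At most $6\kappa^{j-1}N+L$ members of $I$ have $\alpha_i=j$, and each term of the second sum is at most $2\rho_t$. This proves (a).

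(b), (c) Take $y=m(t)$. Given the state before the transitions, $F_t$ is a sum of independent terms with total expectation $b_MS_t-a_M(D-D_t^M)$. Since $m(t)$ is the mean of $M_t$,
$$S_t\le\sum_{M_t}(x_i(t)-m(t))_+=D^M_t\le D.$$
Only members of $M_t$ and participants below $m(t)$ contribute to $F_t$, so the squared ranges of the terms sum to at most $2\rho_tD$. Hoeffding's inequality gives
$$F_t\le b_MS_t-a_M(D-D^M_t)+L\sqrt{2\rho_tD}.\tag{5}$$

For (b), bound the first two terms by $(a+b)(D_t^M-\theta_MD)$. Then use (a), (4), $D\le\rho_tN$, and $N\le C|M_{t+1}|$, which follows from (P2).

For (c), insert (a) into (5); the sum over $j$ vanishes. Absorb $CL^2\sqrt{\rho_tD}$ into half of $a_M(1-\theta_M)D$ at the cost of $CL^4\rho_t$. $\square$

## 5. DECLINE OF A CATEGORY

In this section $M$ is the category whose initial share is below $\theta_M$. Thus $M=E$ if $\gamma>\theta$, and $M=G$ if $\gamma<\theta$.

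### 5.1. The First Steps

**Lemma 3.** *For $t\le L^{120}$,*
$$nL^{-C}\le|M_t|\le(\theta_M+o(1))n,\qquad m'(t)\le C_1\sqrt{\tau_t},\qquad H_t\le1.$$
*If also $t\ge L^2$, then $m(t)\le-c\sqrt t$.*

*Proof.* We compare the society with one test participant. For prescribed decisions $A_s$ and levels $p_s,q_s$, he has his own independent increments and invitations. He accepts an invitation from $M$ if his capital $Y_s$ is below $p_s$, and from $M'$ if it is below $q_s$. Let $I_s$ indicate his membership in $M$, with $\mathbb P(I_1=1)=|M_1|/n$.

As the decisions, the levels, and $y$ vary, the events $\{I_t=1,Y_t\le y\}$ cut out at most $2^t(n+1)^{2t+1}$ subsets of any $n$ participants. The same holds with $I_t=0$. We use the Vapnik–Chervonenkis inequality [10, Theorem 12.5]: for $k$ independent identically distributed observations and a class with shatter coefficient $s(k)$, the uniform deviation of frequencies from probabilities exceeds $\epsilon$ with probability at most $8s(k)e^{-k\epsilon^2/32}$.

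Apply it to each initial category with $\epsilon=n^{-0.45}$, and integrate over $|y|\le L^{121}$. By uniformity we may substitute the realized decisions and $p_s=\bar X(s)+m(s)$, $q_s=\bar X(s)+m'(s)$, regarded as constants. With $\delta=n^{-0.4}$ and $\pi_t=\mathbb EI_t$, the quantities
$$\pi_t-|M_t|/n,\qquad\mathbb E(Y_t-p_t)I_t,\qquad\mathbb E(Y_t-q_t)(1-I_t),\qquad\bar X(t)\tag{6}$$
are all $O(\delta)$.

Nobody moves before the first accepted proposal, at a step $t'\le L$. Since $I_{t'}$ and $Y_{t'}$ are independent, $p_{t'},q_{t'}=O(\delta)$. We show by induction that $p_t\le-c_1$ for $t>t'$, with a constant $c_1>0$. This implies $q_t\ge\bar X(t)>p_t$.

While $p_s\le q_s$, the conditional probability $u$ of membership, given the path $Y$, changes in one step to one of
$$(1-a-b)u+a_M,\qquad(1-b_M)u,\qquad u.$$
Each map preserves $[0,\theta_M]$. So $\mathbb E(I_s\mid Y)\le\theta_M$ for $s\le t+1$, outside the event that $Y_{t'}$ lies between $p_{t'}$ and $q_{t'}$. That event has probability $O(\delta)$.

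Hence $\pi_s\le\theta_M+O(\delta)$, and (6) gives $q_s\le C\sqrt{\tau_s}$. By (3), $\pi_{t+1}\ge L^{-C}$. The next increment is independent of $I_{t+1}$, so (6) also gives
$$\begin{aligned}\pi_{t+1}(p_{t+1}-p_t)={}&-b_M\,\mathbb E\big[(Y_t-p_t)I_t;\ p_t\le Y_t<q_t\big]\\&-(a+b)\,\mathbb E\big[(p_t-Y_t)_+(\theta_M-I_t)\big]+O(\delta).\end{aligned}\tag{7}$$
This holds at $t=t'$ as well, where the second expectation is bounded below by a positive constant. Thus $p_{t'+1}\le-2c_1$ for a suitable $c_1$. Afterwards (7) gives $p_{t+1}\le p_t+n^{-1/3}$. This closes the induction and proves the first two assertions. The bound on $H_t$ follows from (P1).

Now let $t\ge3L$ be an accepted step with $p_{t-1}\ge-\sqrt t$ and $p_t\ge p_{t-1}-1$. With probability at least $c/\sqrt t$, the test participant has $Y_{t-1}\in[p_{t-1}-1,p_{t-1})$, is invited by $M$, and then has $Y_t-p_t\in[c_1/4,c_1/2]$. The first expectation in (7) is then at least $c/\sqrt t$.

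So at every accepted step $t\ge3L$, either $p_{t-1}<-\sqrt t$ or $p_{t+1}\le p_{t-1}-c/\sqrt t$. The last assertion follows from (P2) and the near monotonicity of $p_t$. $\square$

### 5.2. Regular Steps

For $t\ge t_0$ put
$$Q_t=\begin{cases}L^{15}n,&t\le n^{2/3},\\ L^{14}n^{2/3}\rho_t,&t>n^{2/3},\end{cases}\qquad k_t=L^2\max\big(Q_t/\sqrt t,\ Q_t^{2/3}\big),\qquad\ell_t=\frac{Q_t}{k_t}.$$
The sequence $Q_t$ is nondecreasing, and $\ell_t=\min(\sqrt t,Q_t^{1/3})/L^2\ge L^3$. By Lemma 1(b),
$$D_t(y)\le2Q_t\quad\Longrightarrow\quad N_t(y)\le k_t.\tag{8}$$
Call step $t$ *regular* if $D_t(m(t))\le Q_t$ and $m(t)\le-2L^2$. Steps $t_0,\dots,2t_0$ are regular by Lemma 3 and the bound $D_t(m(t))\le n\rho_t$.

**Lemma 4.** *Let $t\ge2t_0$, with $t<L^{120}$ if $M=E$. If steps $t_0,\dots,t$ are regular, then $|M_{t+1}|\le3Lk_t$. Step $t+1$ is then regular as well, provided that*
$$L^3\rho_t\le\ell_t\sqrt{|M_{t+1}|},\qquad\text{and}\qquad L^{17}\rho_{t+1}\le n^{1/3}\sqrt{\min(n,t+1)}\ \text{ if }t+1>n^{2/3}.\tag{9}$$

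*Proof.* Let $R_t=\{i\in M_t:x_i(t)\ge0\}$. We claim that
$$R_t\subset P_t,\qquad R_t\subset M_s\quad(t_0\le s\le t).\tag{10}$$
Suppose $i\in R_t$ and $s$ is the last step in $[t_0,t]$ with $x_i(s)<-L^2$. Then $x_i<0<m'$ during the next $2L$ steps, so $i$ accepts an invitation from $M'$. He cannot return, since afterwards $x_i\ge-L^2>m$. This contradiction proves the first inclusion. The second holds because members of $P_t$ cannot enter $M$ after $t_0$.

A member of $M_{t+1}$ either entered during the last $L$ steps or declined an invitation from $M'$ during them. By (8) there are at most $2Lk_t$ of the first kind. By (10) the others belong to $P_{t-L}$, and $|P_{t-L}|\le k_t$ by Lemma 1(a). This proves the size bound.

Next,
$$S_t\le|R_t|\rho_t\le2Q_t/L^2.\tag{11}$$
For $t>n^{2/3}$ and for $t\le L^{120}$, this follows from Lemmas 1(a) and 3. Otherwise $M=G$, and (10) gives $g_s\ge|R_t|$ for $t_0\le s\le t$. Therefore
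$$|R_t|H_t\le n+t\sqrt{|R_t|}\,\ln n\le2L^7n,$$
while $|R_t|L\sqrt t\le L^{13}n$. This proves (11).

We now show that $D_{t+1}(m(t+1))\le Q_t$.

- Suppose $D_t(m(t))\ge Q_t/2$. Lemma 2(c), (8), and (11) give $F_t\le-cQ_t$. Hence $F_t/|M_{t+1}|\le-c\ell_t/L<-2\ln n$. By (4), no difference $m-x_i$ increases.
- Suppose $D_t(m(t))<Q_t/2$. The sum in Lemma 2(b) vanishes, and $J_t\le2\ell_t/L$ by (9). Each difference $m-x_i$ thus increases by at most $\ell_t/2$. By (8), $D_t$ has slope at most $k_t$ while it is at most $2Q_t$. The deficit increases by at most $Q_t/2$.

It remains to bound $m(t+1)$. For $t+1\le L^{120}$, use Lemma 3. Later, Lemma 1(b) and (9) give $D_{t+1}(0)\ge2Q_{t+1}$. Since $D_{t+1}$ is nondecreasing with slope at most $n$, we obtain $m(t+1)\le-Q_{t+1}/n\le-2L^2$. $\square$

### 5.3. Case of $\gamma>\theta$

Here $M=E$. By Lemma 3, $g_t\ge cn$ and (9) holds for all $2t_0\le t<L^{120}$. Lemma 4 at $t=L^{50}$ gives $e_{t+1}\le3n/L^7$. This proves Theorem 1.

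### 5.4. Case of $\gamma<\theta$

Here $M=G$. Put $t_*=L^{40}n^{2/3}$. Let $f(j)=(C_1+1)\sqrt j$ for $j\le L^{110}$ and $f(j)=L^{51}$ for larger $j$. Define
$$U_t=\{i\in G_1:\ W_i(s)\ge f(\tau_s)\text{ for all }s\le\min(t,t_*)\}.$$
Given the decisions, the walks $W_i$ are independent. By (3), (2), and Chernoff's bound,
$$|U_t|\ge nL^{-C}/\sqrt t\qquad(t\le t_*).\tag{12}$$
We call $U_{t_*}$ the *core*. It has at least $r=n^{2/3}L^{-C_2}$ members.

Let $t_1=n^{4/3}L^{-C_4}$. We prove by induction on $t\le t_1$ that step $t$ is regular (if $t\ge t_0$), that no member of $U_t$ leaves at step $t$, and that
$$\rho_t\le L^{C_3}n^{1/6}\sqrt t.\tag{13}$$
The constant $C_3$ will depend only on $C_2$. We choose $C_4$ afterwards, so large that (13) and $g_{t+1}\ge r$ imply both (9) and
$$3Lk_t\le n/L\qquad(L^{50}\le t\le t_1).\tag{14}$$
This is possible. Indeed, $\rho_{t+1}\le2\rho_t$, and by the definitions these requirements follow from $\rho_t\le n^{1/3}\sqrt t\,L^{-C}$ and $\rho_t\le n^{5/6}L^{-C}$, with $C$ depending only on $C_2$.

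Suppose the assertions hold before step $t$. Then $g_s\ge r$ for $s\le t$, and step $t$ is regular, when $t\ge t_0$, by Section 5.2. Lemmas 3 and 4 and (14) give $e_s\ge cn$ for $s\le t$. By (1), everyone who has always been a member satisfies
$$x_i(t)\ge w_i(t)+cH_t.\tag{15}$$

*The bound (13).* It is immediate if $H_t<L^2\sqrt t$, which is the case for $t<\sqrt n$ by (P1). Otherwise, since $\Gamma_s<0$ for $L^2\le s\le t$, Lemma 1(c) gives $V_t\le6nLt$. By (15), $crH_t^2\le V_t$, and (13) follows.

*Growth of the core.* We claim that $H_t\ge L^2\sqrt t$ if $t\ge t_*$. If not, then $Q_t\le2L^{16}n^{2/3}\sqrt t$, and Lemma 4 gives $g_s\le L^{20}n^{4/9}t^{1/3}$ on $[t/2,t]$. By (P3),
$$H_t\ge cL^{-10}n^{-2/9}t^{5/6}-L>L^2\sqrt t,$$
a contradiction.

*No member of $U_t$ leaves.* If $\tau_t=0$, nobody moves. Otherwise, for $t<L^{110}$ we have $x_i(t)\ge f(\tau_t)-1\ge m_E(t)$ by Lemma 3. For later $t$ we use $m_E(t)\le g_t\rho_t/n$.

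- If $H_t\ge L^2\sqrt t$, then $m_E(t)\le2H_t/L<x_i(t)$ by (14) and (15).
- Otherwise $t<t_*$ and $Q_t\le2L^{36}n$. Lemma 4 gives $g_t\le CL^{47}n/\sqrt t$. Hence $m_E(t)\le L^{50}<f(\tau_t)-1\le x_i(t)$.

The induction is complete. Lemma 4, (12), and (14) now give assertions 1 and 2 of Theorem 2 up to time $t_1$, and also $T>t_1$.

## 6. RETURN OF THE GROUP

It remains to prove, for $\gamma<\theta$, that the core stays until time $T$ and that $T\le n^{4/3}L^C$. In this section $t_1\le t\le n^{1.34}$ and $t<T$. Thus $e_s\ge n/L$ for $s\le t$. By (P3),
$$H_t\ge ct/\sqrt n\ge n^{0.83},\qquad\rho_t\le2H_t.\tag{16}$$
As long as the core has stayed, $g_t\ge r$, and by (1) its members satisfy
$$x_i(t)\ge H_t/(2L).\tag{17}$$

Put $\Lambda_t=n^{-0.4}H_t$. Let $\omega$ be the first $t\ge t_1$ such that $m_E(t)\le-\Lambda_t$ and $m_E(s)\le0$ for all $s\in[t-L,t]$.

### 6.1. The Egoists Cannot Stay Ahead

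**Lemma 5.** *For $t_1\le t\le\min(\omega,T-1,n^{1.34})$, the core stays at step $t$, and*
$$V_t\le6nLt,\qquad H_t\le L^Cn^{1/6}\sqrt t.$$
*Consequently, $\min(\omega,T-1)\le n^{4/3}L^C$.*

*Proof.* We argue by induction, assuming that the core has stayed before step $t$. Write $H=H_t$ and $\Lambda=\Lambda_t$. The main task is to prove
$$\sum_{s\le t}h_s(\Gamma_s)_+\le n^{0.66}H^2.\tag{18}$$

*Short-lived leads are small.* Let $u(s)=-\min(m_G(s),m_E(s))$. Call $s$ *transient* if the category that is poorer at $s$ has mean at least $-\Lambda$ at some step $s'\in[s,s+L]$, $s'\le t$.

Consider such an $s$, with poorer category $M$ and the first such $s'$. Put
$$z=\max_{s-L\le j<s}(-m'(j))_+,\qquad z'=\max(z,u(s)).$$
Every $j$ in this maximum with $m'(j)<0$ is itself transient, because $m'(s)\ge0$. On $[s,s')$ we have $m<0\le m'$. Hence Lemma 2(b) gives, for $y_v=m(v)+z'$ and $s\le v<s'$,
$$y_{v+1}\le y_v+C\kappa^{v-s}(y_v)_++CJ,$$
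where $J$ is the largest $J_v$ on this interval. The product $\prod_j(1+C\kappa^j)$ converges, so for some $C_5>1$,
$$z'-\Lambda\le y_{s'}\le C_5\big(z'-u(s)+LJ\big).$$
Whether $z'=z$ or $z'=u(s)$, it follows that
$$u(s)\le(1-1/C_5)\,z+C_5(LJ+\Lambda).\tag{19}$$

By the definition of $\omega$, every $s\in[t_1,t-L-1]$ with $m_E(s)<0$ is transient. Iterate (19) backward from such an $s$, either $L$ times or until $z=0$. Let $\hat g_s=\min\{g_v:s-L^2\le v\le s+L\}$. All the $J_v$ that occur are at most $L^3H/\sqrt{\hat g_s}$. Therefore
$$(-m_E(s))_+\le L^5H\big(\hat g_s^{-1/2}+n^{-0.4}\big)\le L^Cn^{-1/3}H.\tag{20}$$
For $L^2\le s\le t_1$, the left side is zero.

*Proof of (18).* The steps $s\le t_1$ contribute at most $nL^3$. The last $L+1$ steps contribute at most $CL^2\sqrt n\,H$. Each remaining step belongs to one of three classes.

1. If $\hat g_s\ge n^{0.7}$, then $\Gamma_s\le2L^5n^{0.65}H$ by (20). These steps contribute at most $2L^5n^{0.65}H^2$.

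2. Suppose $\hat g_s<n^{0.7}$ and $g_s\ge n^{0.8}$. By (P3), at most $Cn^{0.35}H$ steps have $g_v<n^{0.7}$, so this class has at most $CL^2n^{0.35}H$ steps. By (P1) and (20), each contributes at most $L^Cn^{-0.4}n^{2/3}H$. The total is at most $n^{0.62}H^2$.

3. Suppose $g_s<n^{0.8}$. By (P2), at most $Cn^{0.8}$ participants were below $m_G(s-1)$. Since $\sum x_i=0$ and the range is at most $2H$, this forces $m_G(s-1)\le Cn^{-0.2}H$. Lemma 2(b) and (20) give $m_G(s)\le Cn^{-0.2}H$, so $\Gamma_s\le Cn^{0.6}H$. The total is at most $Cn^{0.6}H^2$.

This proves (18). By (17) and Lemma 1(c),
$$\frac{rH^2}{4L^2}\le V_t\le5nLt+4n^{0.66}H^2.$$
Since $n^{0.66}=o(r/L^2)$, both stated bounds follow. Moreover,
$$m_E(t)\le\sqrt{V_t/e_t}\le L\sqrt{6t}<H/(2L),$$
so the core stays. Comparing the bound on $H$ with (16) gives $t\le n^{4/3}L^C$. $\square$

If $T\le\omega$, the proof of Theorem 2 is finished. Assume from now on that $\omega<T$. Then
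$$\omega\le n^{4/3}L^C,\qquad V_\omega\le n^{7/3}L^C,\qquad H_\omega\le n^{5/6}L^C.\tag{21}$$

### 6.2. The Group Keeps Its Lead

**Lemma 6.** *For $\omega\le t\le\min(T-1,n^{1.34})$, we have $m_E(t)\le-\Lambda_t/L^2$. In particular, the core stays.*

*Proof.* Consider
$$\Psi_t=\sum_i(x_i(t))_+\big(\mathbf 1\{i\in G_t\}-\theta\big)=\Gamma_t+(1-\theta)D_t(0)-D^E_t(0).\tag{22}$$
Apply Lemma 2(a) at time $\omega$ with $M=E$ and $y=0$. The sum over $j$ vanishes, so
$$\Psi_\omega\ge n\Lambda_\omega/L-CL^2\sqrt n\,H_\omega\ge n\Lambda_\omega/(2L).$$

Suppose the assertion holds on $[\omega,t]$. There $m_E\le-2L^2$ and $m_G\ge|m_E|/L\ge2L^2$. We split each change of $\Psi$ into three parts, following (1).

- The transitions do not decrease $\Psi$, because nobody with $x_i\ge0$ leaves the group.
- For the increments $\Delta$ of $w_i$, write $(x+\Delta)_+-x_+$ as $\Delta\mathbf 1\{x>0\}$ plus a remainder. The linear terms form a martingale with sub-Gaussian increments of variance parameter $n$. They total at most $2L\sqrt{nt}$ in magnitude. The remainder lies in $[0,\ln n]$ and vanishes unless $|x|\le\ln n$. It decreases $\Psi$ only for egoists. An egoist in this strip joins the group within $L$ steps. He cannot revisit the strip as an egoist: he can leave the group only below $-2L^2$, and he then rejoins within $L$ steps. The total loss from the remainders is at most $nL^2$.
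- The shifts $h_s(\mathbf 1\{i\in G_s\}-g_s/n)$ decrease no term of $\Psi$. Each core member adds at least $(1-\theta)h_s/L$.

Consequently,
$$\Psi_t\ge\Psi_\omega+\frac{(1-\theta)r}{L}(H_t-H_\omega)-2L\sqrt{nt}-nL^2\ge\frac{n\Lambda_t}{3L}.\tag{23}$$

Let $t+1<T$; note that $\Lambda_{t+1}=(1+o(1))\Lambda_t$. If $m_E(t)\le-2\Lambda_t/L^2$, the assertion at $t+1$ follows from Lemma 2(b). Indeed, its sum vanishes and $J_t\le L^3H_t/\sqrt n$.

Otherwise $|m_E(t)|<2\Lambda_t/L^2$. The expected change of the group's centered total in the transitions is
$$a\sum_{E_t,\ x_i<m_G}x_i-b\sum_{G_t,\ x_i<m_E}x_i\ \ge\ (a+b)(\Psi_t-\Gamma_t)-n|m_E(t)|,$$
by (22). The deviation from this expectation is at most $L\rho_t\sqrt n$ by Hoeffding's inequality. The next vote changes the total by at most $n\ln n$. Since $a+b\le1$ and $\Gamma_t\ge0$, (23) gives $\Gamma_{t+1}\ge cn\Lambda_t/L$. Hence $m_E(t+1)\le-c\Lambda_t/L$, which closes the induction. $\square$

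### 6.3. Absorption of the Egoists

By Lemma 6, the argument for (10) applies to $M=E$ with $\omega$ in place of $t_0$. An egoist with $x_i(t)\ge0$ has therefore been an egoist since time $\omega$. By (1) and (P3), he satisfies
$$x_i(\omega)\ge\frac cn\sum_{\omega<s\le t}\sqrt{g_s}-L-2\sqrt t\ln n.\tag{24}$$

We use (24) twice. First, $g_s\ge r$. By (21), the right side exceeds $\sqrt{2V_\omega/n}$ for $t\ge t_2=n^{4/3}L^{C_6}$, if $C_6$ is large. Then at most $n/2$ egoists have $x_i(t)\ge0$, and (P2) gives $g_{t+1}\ge cn$.

With this improved bound, the right side of (24) exceeds $2H_\omega$ for $t\ge t_3=n^{4/3}L^{C_7}$, if $C_7$ is large. From then on no egoist has $x_i(t)\ge0$.

Suppose that $T>t_3+n$. On $[t_3,t_3+n]$ we have $\rho_t\le2t\,r^{-1/2}\ln n\le nL^C$. Lemma 2(c), with $M=E$ and $S_t=0$, and (4) give
$$m_E(t+1)\le m_E(t)-cD_t(m_E(t))/n+L^C.$$

All egoists now accept invitations from the group. So everyone who is an egoist at the end of a block of $L$ steps has left the group during that block. Some step of the block therefore has $N_t(m_E(t))\ge n/L^2$. At that step, $D_t(m_E(t))\ge n^{3/2}/L^4$ by Lemma 1(b).

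Hence $m_E$ falls by at least $n^{0.4}$ in every block. Over $n$ steps this contradicts $|m_E|\le\rho_t\le nL^C$. Thus $T\le t_3+n$, and Theorem 2 is proved.

**Note 2.** Rule (ii) of [1] compares increments instead of capitals. With one-step comparison it produces no snowball for an exponentially long time. A rejected proposal causes no transitions. Fix a small $\eta>0$, and suppose both categories have at least $cn$ members. Except with exponentially small probability, both mean proposed increments are within $\eta$ of zero. Acceptance then moves the group share $v$ to $v+(a+b)(\theta-v)/2+O(\eta)$, again up to an exponentially small probability. So for $e^{c(\eta)n}$ steps the share stays within $O(\eta)$ of the segment between $\gamma$ and $\theta$.

## 7. SUMMARY

Under the assumptions of Section 2, the analysis leads to the following conclusions.

1. The scenario of [1] is realized under the capital rule of that paper. For every initial share $\gamma\ne\theta$, the group comes to comprise almost the whole society with probability tending to one.

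2. The time required changes abruptly at $\gamma=a/(a+b)$, from polylogarithmic to $n^{4/3+o(1)}$. This threshold cannot be seen in the expected increments, which favor the group on both sides of it.

3. Easy entry can delay the success of the group. A group of any fixed positive share succeeds quickly if $a/b<\gamma/(1-\gamma)$. Under the opposite strict inequality, the inflow of poor participants lowers its mean and drives most members out.

4. A subcritical group survives through a core of $n^{2/3+o(1)}$ founders who never leave. Their growing wealth eventually forces the reversal.

## 8. CONCLUSIONS

The paper analyzed voting in a neutral Gaussian environment in which the participants change category by comparing capitals. The critical initial share of the group was found. Below it, the minimum size of the group and the time of its return were determined up to logarithmic factors. The results do not cover $\gamma=\theta$, $a+b>1$, longer comparison periods, non-neutral environments, or the fate of the last egoists after time $T$.
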